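# The Arrhenius law for accelerated gradient methods in probability space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much Nesterov's momentum can gain under the Wasserstein metric when the target distribution is multimodal. For a Gibbs target with temperature $\varepsilon$ and energy barrier $\Delta$, Wasserstein gradient descent needs about $\kappa=e^{\Delta/\varepsilon}$ iterations, whereas the linearized accelerated information gradient flow predicts $\kappa^{1/2}$. We prove that this prediction fails in every dimension. Energy-dissipating accelerated proximal schemes need $\kappa^{1-o(1)}$ iterations from a warm start, whatever the damping, restart rule or projection of the momentum. For two wells of equal depth, we also locate the onset of acceleration. The optimal number of iterations that halves a small Kullback-Leibler divergence $E_0$ is $\kappa^{o(1)}(\kappa E_0^{1/3}+\kappa^{1/2})$. The lower bounds rest on a quartic estimate for particle displacements, which requires no convexity.

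## 1. Introduction

Sampling from a density known up to a constant can be posed as the minimization of the Kullback-Leibler (KL) divergence in probability space. Under the Wasserstein metric, the gradient flow of this problem is the Fokker-Planck equation of Langevin dynamics [Jordan et al., 1998]. A central difficulty in Bayesian applications is multimodality. Suppose that the target is $\rho^*\propto e^{-f/\varepsilon}$ and that the wells of $f$ are separated by a barrier $\Delta$. Then the spectral gap and the log-Sobolev constant are $\kappa^{-1+o(1)}$, where $\kappa=e^{\Delta/\varepsilon}$ [Holley et al., 1989]. This is the Arrhenius law; see [McBride et al., 2026] for a recent discussion in the context of sampling.

Wang and Li [2022] bring the method of Nesterov [1983] to this problem through accelerated information gradient (AIG) flows. Related flows appear in [Carrillo et al., 2019; Taghvaei and Mehta, 2019]. Wang and Li prove accelerated rates under geodesic convexity. They also test their algorithms on bimodal targets and Bayesian neural networks, where convexity fails. Later work treats phase-space formulations [Chen et al., 2023], time discretizations [Tang et al., 2026; Ushiyama et al., 2026; Nylöf et al., 2026] and underdamped Langevin dynamics [Lu, 2026; Monmarché, 2026]. To our knowledge, the square-root rates in this literature all rely on convexity.

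There is a concrete reason to hope for more. Linearized at an arbitrary target, the Wasserstein AIG flow is a damped wave equation, which can decay at the square root of the spectral gap. If the nonlinear dynamics behaved in the same way, momentum would halve the Arrhenius exponent. This leads to two questions: *Does momentum accelerate the passage between modes? How close to the target must one be for the square-root gain to appear?*

The known obstructions do not decide these questions. The conductance bound for lifted chains [Chen et al., 1999] and the Arrhenius law for underdamped Langevin dynamics [Hérau et al., 2008] concern linear Markov evolutions. AIG flows are nonlinear and have no maximum principle for $\rho_t/\rho^*$. The lower bound for Polyak-Łojasiewicz functions [Yue et al., 2023] uses a specially constructed function in high dimension.

In this paper, we answer both questions for accelerated proximal schemes that dissipate the Hamiltonian. Such schemes obey the Arrhenius law with the full exponent $\Delta$. For two wells of equal depth and an initial KL divergence $e^{-b/\varepsilon}$, the best achievable exponent is exactly
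$$\max\{\Delta-b/3,\ \Delta/2\}.$$
A constant momentum parameter achieves at most $\max\{\Delta-b/4,\Delta/2\}$, while the method without momentum has exponent $\Delta$ for every $b$. Thus momentum does give an exponential gain on multimodal targets, but only exponentially close to the target. The Arrhenius lower bound also holds for the continuous-time flow with Nesterov's gradient correction. We do not settle the flow without this correction.

Section 2 reviews accelerated flows, proximal steps and multimodal targets. Section 3 defines the schemes. Section 4 states the convergence results and their main lemmas, and Section 5 treats continuous time. Complete proofs are in the appendices.

## 2. Reviews

Throughout, $\Omega\subset\mathbb R^d$ is a compact convex set with nonempty interior and diameter $R$, and $0\in\Omega$. We take $f\in C^\infty(\mathbb R^d)$ with $\min_\Omega f=0$, and set $L=\max_\Omega\|\nabla^2f\|$. The target on $\Omega$ is $\rho^*=Z^{-1}e^{-f/\varepsilon}$. We write
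$$E(\rho)=\mathrm D_{\rm KL}(\rho\|\rho^*),\qquad I(\rho)=4\int\big|\nabla\sqrt{\rho/\rho^*}\big|^2d\rho^*,\qquad \mathcal Aw=\frac{\nabla\cdot(\rho^*w)}{\rho^*}.$$

### 2.1. Accelerated gradient flows in probability space

The particle form of the Wasserstein AIG flow is
$$\dot X_t=V_t,\qquad \dot V_t=-\alpha_tV_t-\nabla\log\frac{\rho_t}{\rho^*}(X_t),\tag{W-AIG}$$
where $\rho_t$ is the law of $X_t$ and $V_0=0$. With $h=\rho_t/\rho^*-1$, its formal linearization is $\partial_{tt}h+\alpha_t\partial_th=\mathcal A\nabla h$. If $\lambda$ is the spectral gap of $-\mathcal A\nabla$, the choice $\alpha_t=2\sqrt\lambda$ gives the decay rate $\sqrt\lambda$.

### 2.2. Proximal steps

For random vectors, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the $L^2$ inner product and norm over the particle population. Given $Y\in L^2$ and a step size $\tau$, let $\rho$ be the unique minimizer of
$$E(\rho)+\frac1{2\tau}W_2^2(\rho,\operatorname{Law}Y),\qquad \rho\in\mathcal P(\Omega).$$
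We write $X=\operatorname{prox}_\tau(Y)$ for a random vector with law $\rho$ that is optimally coupled to $Y$.

Comparing $X$ with $X+sw(X)$ and differentiating at $s=0$ gives
$$\langle X-Y,w(X)\rangle=\tau\int\mathcal Aw\,d\rho,\qquad w\in C_c^\infty(\operatorname{int}\Omega;\mathbb R^d).\tag{1}$$
Hence $-\tau\nabla\log(\rho/\rho^*)(X)$ is the conditional mean of $X-Y$ given $X$, and
$$\tau^2I(\rho)\le\|X-Y\|^2.\tag{2}$$

### 2.3. Multimodal targets

Let $H(x,y)$ be the infimum, over paths in $\Omega$ from $x$ to $y$, of the maximum of $f$ along the path. Fix a global minimizer $x_2$ and define
$$\Delta=\max_{x\in\Omega}\,[H(x,x_2)-f(x)],\qquad \kappa=e^{\Delta/\varepsilon}.$$
Let $x_1$ attain the maximum. **We assume that $\Delta>0$ and that $f>H(x_1,x_2)$ on $\partial\Omega$.** The well $W$ is the component of $\{f<H(x_1,x_2)\}$ that contains $x_1$. It does not contain $x_2$.

We call $f$ a *double well* if, in addition, $f(x_1)=0$ and $\min_iH(x,x_i)=f(x)$ for every $x\in\Omega$. This means that there are two wells of equal depth and no third well. An example is $f(x)=(x^2-1)^2$ on $[-2,2]$.

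Below, $\delta\in(0,1)$ is fixed and $\varepsilon$ is sufficiently small. Constants $C$ depend only on $f,\Omega,\delta$. The letter $K$ denotes a quantity of size $\kappa^{o(1)}$ that depends only on $f,\Omega,\varepsilon$. Both may change from line to line.

Since $f$ is Lipschitz, $\varepsilon^d/C\le Z\le C$, and every fixed neighborhood of a global minimizer has $\rho^*$-mass at least $\varepsilon^d/C$. We often use the entropy inequality and its special case for indicator functions:
$$\int\psi\,d\rho\le E(\rho)+\log\int e^\psi d\rho^*,\qquad \rho(A)\le E(\rho)+2\rho^*(A).\tag{3}$$

## 3. Accelerated proximal schemes

We discretize (W-AIG) by alternating an extrapolation and a proximal step. The step size satisfies $0<\tau\le\varepsilon/(2L)$, and $E_0=E(\rho_0)\in(0,\infty)$.

**Definition 1 (Accelerated scheme).** Start from $X_0\sim\rho_0$ and $M_0=0$, and set
$$\begin{aligned}Y_k&=X_k+\theta_kM_k,& X_{k+1}&=\operatorname{prox}_\tau(Y_k),\\ G_k&=X_{k+1}-Y_k,& \widetilde M_{k+1}&=M_k+\omega G_k.\end{aligned}\tag{4}$$
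A *momentum rule* then selects any $M_{k+1}\in L^2$ with
$$\langle M_{k+1},\widetilde M_{k+1}-M_{k+1}\rangle\ge0.\tag{5}$$
The rule may depend measurably on the target and on the whole past. We allow two variants.

**(N)** Take $\theta_k=\omega=1$. Step $k$ is recomputed with $M_k=0$ unless
$$E(\rho_{k+1})+\frac1\tau\langle G_k,M_k\rangle+\frac3{4\tau}\|G_k\|^2\le E(\rho_k).\tag{6}$$

**(R)** Take $\omega=1/2$. Each $\theta_k$ is exponential with mean one, independent of the past and shared by all particles. No test is imposed.

Here $\rho_k$ is the law of $X_k$. In (R), this law, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are taken conditionally on the step lengths $\theta_j$, whereas $\mathbb E$ averages over all randomness.

Variant (N) is the usual accelerated proximal method, restarted when it detects nonconvexity, in the spirit of [Carmon et al., 2017]. The random step lengths in (R) come from continuized acceleration [Even et al., 2021]. Their use in place of convexity follows [Zhang and Cutkosky, 2024].

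**Example 1 (Damping and restart).** The rule $M_{k+1}=\alpha_k\widetilde M_{k+1}$ satisfies (5) for any $\alpha_k\in[0,1]$, which may differ between particles. This includes Nesterov's parameters, the adaptive restart of [Wang and Li, 2022] and the particle-wise restart of [Stein and Li, 2025]. The choice $\alpha_k=0$ gives the Jordan-Kinderlehrer-Otto (JKO) scheme.

**Example 2 (Projection).** The projection onto any closed convex cone in $L^2$ satisfies (5). Projecting onto the closure of $\{\nabla\Phi(X_{k+1})\}$ keeps the momentum in the Wasserstein tangent space. Finite-dimensional spaces of velocity fields are also covered.

Both variants dissipate a discrete Hamiltonian. Set
$$\mathcal H_k=E(\rho_k)+\frac{\|M_k\|^2}{2\omega\tau},\qquad \Lambda_k=\|\widetilde M_{k+1}\|^2-\|M_{k+1}\|^2.$$
By (5), $\Lambda_k\ge\|\widetilde M_{k+1}-M_{k+1}\|^2$.

**Proposition 1.** *The sequence $\mathcal H_k$ is a nonnegative supermartingale, and*
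$$\mathbb E\sum_{k\ge0}\big(\|G_k\|^2+\Lambda_k\big)\le4\tau E_0.\tag{7}$$
*Consequently, $\mathbb EE(\rho_k)\le E_0$ and*
$$\mathbb E|M_k|^2\le2\tau E_0,\qquad \sum_{k\ge0}\mathbb E|M_{k+1}-M_k|^2\le8\tau E_0,\qquad \sum_{k\ge1}\mathbb EI(\rho_k)\le\frac{4E_0}\tau.\tag{8}$$

## 4. Convergence rate analysis on multimodal targets

We measure a scheme by its halving time
$$N=\min\{k:E(\rho_k)\le E_0/2\}.$$
The first theorem allows any number of wells.

**Theorem 1.** *For every $\delta\in(0,1)$, the following statements hold.*

1. *For every $\tau\le\varepsilon/(2L)$, there is a density $\rho_0$ with $|\rho_0/\rho^*-1|\le\sqrt\tau$ from which every accelerated scheme satisfies*
$$\mathbb P(N\le\kappa^{1-\delta})\le C\varepsilon^{3/2}.$$
2. *If $\tau=\varepsilon/(2L)$, then for every $\rho_0$, every accelerated scheme and every $n\le\kappa^{1-\delta}$,*
$$\mathbb E|\rho_n(W)-\rho_0(W)|\le C\varepsilon(1+E_0).$$
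3. *For every $\rho_0$ and every accelerated scheme, $\mathbb EN\le K\kappa/\tau$.*

In the second theorem, each assertion holds with probability tending to one as $\varepsilon\to0$, uniformly in $E_0$, the initial density and the scheme.

**Theorem 2.** *Suppose that $f$ is a double well, $\tau=\varepsilon/(2L)$ and $0<E_0\le\varepsilon^{3d}$.*

1. *There is a density $\rho_0$ with $E(\rho_0)=E_0$ from which every accelerated scheme satisfies*
$$N\ge\kappa^{-\delta}\big(\kappa E_0^{1/3}+\kappa^{1/2}\big),$$
*and the JKO scheme satisfies $N\ge\kappa^{1-\delta}$.*
2. *There is a momentum rule for (R) such that, from every $\rho_0$ with $E(\rho_0)=E_0$,*
$$N\le\kappa^{\delta}\big(\kappa E_0^{1/3}+\kappa^{1/2}\big).$$
3. *From every such $\rho_0$, variant (R) with the constant parameter $\alpha_k=(1+E_0^{1/4}+\kappa^{-1/2})^{-1}$ satisfies*
$$N\le\kappa^{\delta}\big(\kappa E_0^{1/4}+\kappa^{1/2}\big).$$

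**Remark 1.** Up to a factor $\kappa^{o(1)}$, the number $\kappa$ is the ratio of the smoothness constant $L/\varepsilon$ to the log-Sobolev constant. Theorem 1 therefore shows that a log-Sobolev inequality cannot replace strong convexity in the accelerated rate, even in dimension one. By part 2, every start with $E_0=o(1/\varepsilon)$ keeps the weight of the mode $W$ for $\kappa^{1-\delta}$ iterations.

**Remark 2.** At the level of exponents, the full square-root gain is available exactly when $E_0\le\kappa^{-3/2}$. A constant momentum parameter attains it when $E_0\le\kappa^{-2}$. The rule in part 2 is built from $f$, and its purpose is to show that the lower bound is sharp. All counts refer to mean-field iterations with exact proximal steps.

We now describe the proof. A particle in a bounded domain has to turn, and turning dissipates energy. This gives the following estimate, a stochastic version of the Gagliardo-Nirenberg inequality $\|x'\|_4^2\le3\|x\|_\infty\|x''\|_2$. Write $D_k=X_{k+1}-X_k$.

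**Lemma 1.** *With a universal constant $C$, every accelerated scheme satisfies*
$$\sum_{k\ge0}\mathbb E|D_k|^4\le CR^2\tau E_0.$$

Thus fast crossings are expensive. Slow crossings leave mass on the barrier, and the next lemma charges this mass to the Fisher information.

**Lemma 2.** *There is a partition $\Omega=A_1\cup A_0\cup A_2$, independent of $\varepsilon$, with the following properties. For $i=1,2$, the set $A_i$ is a compact neighborhood of $x_i$. We have $A_1\cup A_0\subset W$, and $f\ge\Delta/2$ on $W\setminus A_1$. For every density $\rho$,*
$$\rho(A_0)\le\kappa^{-1+\delta/2}\rho(A_1)+C\varepsilon^2I(\rho).$$

Let $\ell=\operatorname{dist}(A_1,A_2)/3$ and $\chi(x)=\min\{1,(\operatorname{dist}(x,A_1)-\ell)_+/\ell\}$. Define the total crossing and the occupation of the barrier by
$$J_n=\sum_{k<n}\mathbb E|\chi(X_{k+1})-\chi(X_k)|,\qquad S_n=\sum_{k=1}^n\mathbb E\rho_k(A_0).$$

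**Proposition 2.** *Every accelerated scheme satisfies*
$$J_n\le C\min\big\{S_n^{3/4}(\tau E_0)^{1/4},\ (nS_n\tau E_0)^{1/2}\big\}+C\tau E_0.$$
*For the JKO scheme, $nS_n$ can be replaced by $S_n$.*

Informally, the exponent $1/3$ arises as follows. A region of mass $1/\kappa$ crossed at speed $s$ transmits mass $ns/\kappa$ in $n$ steps. Halving the divergence requires $ns/\kappa\gtrsim\sqrt{E_0}$, while Lemma 1 requires $ns^4/\kappa\lesssim E_0$. Together these give $n\gtrsim\kappa E_0^{1/3}$.

For the upper bounds, we test the momentum against a vector field that carries mass between the wells.

**Lemma 3.** *Suppose that $f$ is a double well, and put $p=1/\kappa$. There are $w\in C_c^\infty(\operatorname{int}\Omega;\mathbb R^d)$ and a smooth function $\phi$ such that*
$$\mathcal Aw=p\phi,\qquad \|w\|_{C^1}+\|\phi\|_{C^2}\le K,\qquad \nabla\phi=0\ \text{ on }\{f<\Delta/4\}.$$
*For every density $\rho$, the quantities $a=\int\phi\,d\rho$ and $\mu=\|w\|_{L^2(\rho)}$ satisfy*
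$$E(\rho)\le K(a^2+I(\rho)),\qquad \mu^2\le K(p+I(\rho)),\qquad p\le K(\mu^2+I(\rho)).\tag{9}$$

With $a_k=\int\phi\,d\rho_k$, the rule in Theorem 2(2) is
$$M_{k}=\text{the projection of }\widetilde M_{k}\text{ onto the ray }\{t\,a_{k}w(X_{k}):t\ge0\}.\tag{10}$$

## 5. Continuous-time flows with gradient correction

The high-resolution equation of Nesterov's method retains a gradient correction of order $\sqrt\tau$ [Shi et al., 2022]. The corresponding version of (W-AIG) is
$$\dot X_t=V_t-\sqrt\tau F_t,\qquad \dot V_t=-\alpha_tV_t-F_t,\qquad F_t=\nabla\log\frac{\rho_t}{\rho^*}(X_t).\tag{11}$$
By a solution we mean a process with absolutely continuous paths, $X_t\in\Omega$ and $V_0=0$, which satisfies (11) and the energy inequality
$$E(\rho_t)+\frac12\mathbb E|V_t|^2+\int_0^t\big(\alpha_s\mathbb E|V_s|^2+\sqrt\tau I(\rho_s)\big)ds\le E_0.\tag{12}$$
Smooth solutions satisfy (12) with equality.

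**Theorem 3.** *Let $0<\tau\le\varepsilon/(2L)$, and let $\rho_0$ be the density in Theorem 1(1). For every damping $\alpha_t\ge0$, every solution of (11) on $[0,T]$ with $T\le\sqrt\tau\,\kappa^{1-\delta}$ satisfies $E(\rho_T)>E_0/2$.*

In particular, any correction with $\tau=\kappa^{-o(1)}$ forces a halving time of at least $\kappa^{1-o(1)}$.

## 6. Conclusion

Energy-dissipating momentum methods under the Wasserstein metric retain the Arrhenius exponent of the gradient flow. On double wells, their optimal halving time is $\kappa^{o(1)}(\kappa E_0^{1/3}+\kappa^{1/2})$, which identifies the range in which the linear prediction can be attained.

Two questions remain open. For scalar momentum parameters, we do not know the sharp power of $E_0$ between $1/4$ and $1/3$. We also prove no lower bound for (W-AIG) with $\tau=0$, or for nondissipative integrators. For that flow, an argument would presumably have to use the dissipation produced by shocks.

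## References

- Carmon, Y., Duchi, J., Hinder, O., and Sidford, A. (2017). "Convex until proven guilty": dimension-free acceleration of gradient descent on non-convex functions. *ICML*.
- Carrillo, J. A., Choi, Y.-P., and Tse, O. (2019). Convergence to equilibrium in Wasserstein distance for damped Euler equations with interaction forces. *Comm. Math. Phys.*, 365.
- Chen, F., Lovász, L., and Pak, I. (1999). Lifting Markov chains to speed up mixing. *STOC*.
- Chen, S., Li, Q., Tse, O., and Wright, S. J. (2023). Accelerating optimization over the space of probability measures. arXiv:2310.04006.
- Even, M., et al. (2021). Continuized accelerations of deterministic and stochastic gradient descents, and of gossip algorithms. *NeurIPS*.
- Galdi, G. P. (2011). *An Introduction to the Mathematical Theory of the Navier-Stokes Equations*, 2nd ed. Springer.
- Hérau, F., Hitrik, M., and Sjöstrand, J. (2008). Tunnel effect for Kramers-Fokker-Planck type operators. *Ann. Henri Poincaré*, 9.
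- Holley, R., Kusuoka, S., and Stroock, D. (1989). Asymptotics of the spectral gap with applications to the theory of simulated annealing. *J. Funct. Anal.*, 83.
- Jordan, R., Kinderlehrer, D., and Otto, F. (1998). The variational formulation of the Fokker-Planck equation. *SIAM J. Math. Anal.*, 29.
- Lu, J. (2026). A sharp hypocoercive entropy decay estimate for underdamped Langevin dynamics. arXiv:2605.01933.
- McBride, D., Khandagale, P., Garcia-Cardona, C., and Lin, Y. T. (2026). Wasserstein gradient flows and forward-only diffusion are not enough for multimodal sampling. arXiv:2610.02081.
- McCann, R. (1997). A convexity principle for interacting gases. *Adv. Math.*, 128.
- Monmarché, P. (2026). Nesterov acceleration for the Wasserstein minimization of displacement-convex free energies. arXiv:2605.13186.
- Nesterov, Y. (1983). A method of solving a convex programming problem with convergence rate $O(1/k^2)$. *Soviet Math. Dokl.*, 27.
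- Nylöf, J., et al. (2026). An accelerated proximal gradient method for Wasserstein space. arXiv:2611.08468.
- Rothaus, O. (1985). Analytic inequalities, isoperimetric inequalities and logarithmic Sobolev inequalities. *J. Funct. Anal.*, 64.
- Shi, B., Du, S., Jordan, M., and Su, W. (2022). Understanding the acceleration phenomenon via high-resolution differential equations. *Math. Program.*, 195.
- Stein, V. and Li, W. (2025). Towards understanding accelerated Stein variational gradient flow. arXiv:2509.04008.
- Taghvaei, A. and Mehta, P. (2019). Accelerated flow for probability distributions. *ICML*.
- Tang, J., Li, Q., and Gangbo, W. (2026). Nesterov acceleration in optimizing over probability measures. arXiv:2607.23008.
- Ushiyama, K., Feng, Y., Fujii, K., Fujimoto, Y., and Isobe, N. (2026). Wasserstein accelerated proximal gradient algorithms. arXiv:2611.03524.
- Wang, Y. and Li, W. (2022). Accelerated information gradient flow. *J. Sci. Comput.*, 90. arXiv:1909.02102.
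- Yue, P., Fang, C., and Lin, Z. (2023). On the lower bound of minimizing Polyak-Łojasiewicz functions. *COLT*.
- Zhang, Q. and Cutkosky, A. (2024). Random scaling and momentum for non-smooth non-convex optimization. *ICML*.

## Appendix A. Proof of Proposition 1

Expanding $\|\widetilde M_{k+1}\|^2$ gives
$$\mathcal H_{k+1}-\mathcal H_k+\frac{\Lambda_k}{2\omega\tau}=E(\rho_{k+1})-E(\rho_k)+\frac1\tau\langle G_k,M_k\rangle+\frac\omega{2\tau}\|G_k\|^2.\tag{13}$$
We show that the right side is at most $-\|G_k\|^2/(4\tau)$ after averaging over $\theta_k$. This gives the supermartingale property and (7). Then (8) follows from (2) and from $\|M_{k+1}-M_k\|^2\le2(\|G_k\|^2+\Lambda_k)$.

**Variant (N).** The claim is (6), so we only need to check (6) when $M_k=0$. Let $\rho^s$, $s\in[0,1]$, be the geodesic from $\rho_{k+1}$ to $\rho_k$. The function
$$s\mapsto E(\rho^s)+(1-s)^2\|G_k\|^2/(2\tau)$$
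is minimal at $s=0$. By the displacement convexity of entropy [McCann, 1997], it is strongly convex with modulus $(1/\tau-L/\varepsilon)\|G_k\|^2\ge\|G_k\|^2/(2\tau)$. Comparing its values at $0$ and $1$ gives (6).

**Variant (R).** Condition on the past. Let $U(\theta)$ be the optimal value of the proximal problem at $X_k+\theta M_k$, and let $G^\theta$ be the corresponding displacement. Using the minimizer at $\theta$ as a competitor at $\theta'$ gives
$$U(\theta')\le U(\theta)-\frac{\theta'-\theta}\tau\langle G^\theta,M_k\rangle+\frac{(\theta'-\theta)^2}{2\tau}\|M_k\|^2.$$
Hence $U$ is semiconcave, and $U'(\theta)=-\langle G^\theta,M_k\rangle/\tau$ almost everywhere. Since $\|G^\theta\|\le R+|\theta|\|M_k\|$, we may integrate by parts:
$$\int_0^\infty(U-U')e^{-\theta}d\theta=U(0)\le E(\rho_k).$$
This says that the average over $\theta_k$ of
$$E(\rho_{k+1})+\frac1{2\tau}\|G_k\|^2+\frac1\tau\langle G_k,M_k\rangle$$
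is at most $E(\rho_k)$. With $\omega=1/2$ in (13), the claim follows. ∎

## Appendix B. Proofs of the lower bounds

### B.1. Proof of Lemma 1

Let $\Pi$ be the projection onto the ball $\{|x|\le R\}$. Put $s_k=|\Pi M_k|$, $g_k=s_k^2\,\Pi M_k$ and $Q=\sum_{k<n}\mathbb Es_k^4$. Then
$$g_k\cdot M_k\ge s_k^4,\qquad |g_k|=s_k^3,\qquad |g_k-g_{k-1}|\le3(s_k^2+s_{k-1}^2)|M_k-M_{k-1}|.$$
Since $D_k=\theta_kM_k+G_k$ and $g_0=0$, summation by parts gives
$$\sum_{k<n}\theta_kg_k\cdot M_k=g_{n-1}\cdot X_n-\sum_{k=1}^{n-1}(g_k-g_{k-1})\cdot X_k-\sum_{k<n}g_k\cdot G_k.$$
The variable $\theta_k$ has mean one and is independent of $M_k$, so the left side has expectation at least $Q$. On the right we use $|X_k|\le R$, $s_k\le\min\{R,|M_k|\}$, the Cauchy-Schwarz inequality and Proposition 1. This yields
$$Q\le R\sqrt Q\,\big(\sqrt{2\tau E_0}+6\sqrt{8\tau E_0}+\sqrt{4\tau E_0}\big).$$
Thus $Q\le CR^2\tau E_0$ for all $n$.

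Finally, $|D_k|\le R$ implies $|D_k|\le(1+\theta_k)s_k+\min\{R,|G_k|\}$. Therefore $\mathbb E|D_k|^4\le C\mathbb Es_k^4+8R^2\mathbb E|G_k|^2$, and summing proves the lemma. ∎

### B.2. Proof of Lemma 2

Let $c=f(x_1)+\Delta$, and let $W_t$ be the component of $\{f<t\}$ containing $x_1$. These sets increase to $W$ as $t\uparrow c$. By Sard's theorem and compactness, we can choose
$$c-\delta\Delta/2<c_0<c_1<c_2<c$$
so that $[c_0,c_2]$ contains no critical value of $f|_\Omega$ and $W\cap\{f\le c-\Delta/2\}\subset W_{c_0}$. Set $A_1=\overline{W_{c_1}}$, $A_2=\Omega\setminus W_{c_2}$ and $A_0=W_{c_2}\setminus A_1$. These sets have the stated geometric properties.

The flow of $\nabla f/|\nabla f|^2$ gives coordinates $(y,t)\in\partial W_{c_0}\times[c_0,c_2]$ on $\overline{W_{c_2}}\setminus W_{c_0}$, with $t=f$. Their Jacobian is bounded above and below independently of $\varepsilon$.

Assume $I(\rho)<\infty$ and let $u=\sqrt{\rho/\rho^*}$. Let $\bar u$ be the Lebesgue mean of $u$ on a fixed ball in $W_{c_0}$ on which $f\le f(x_1)+\delta\Delta/4$. We integrate
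$$u(y,t)^2\le3\bar u^2+3(u(y,c_0)-\bar u)^2+3(u(y,t)-u(y,c_0))^2$$
against $\rho^*$ over $A_0$.

By Jensen's inequality, the first term contributes at most $C\kappa^{-1+3\delta/4}\rho(A_1)$.

For the second term, the trace and Poincaré inequalities on the smooth connected domain $W_{c_0}$ give
$$\int_{\partial W_{c_0}}(u-\bar u)^2\le C\int_{W_{c_0}}|\nabla u|^2dx\le CZe^{c_0/\varepsilon}I(\rho).$$
It therefore contributes at most $Ce^{-(c_1-c_0)/\varepsilon}I(\rho)$.

For the third term, integration by parts and the Cauchy-Schwarz inequality give
$$\int_{c_0}^{c_2}v^2e^{-t/\varepsilon}dt\le4\varepsilon^2\int_{c_0}^{c_2}(v')^2e^{-t/\varepsilon}dt\qquad\text{if }v(c_0)=0.$$
It therefore contributes at most $C\varepsilon^2I(\rho)$.

Carrying out this construction with $\delta/2$ in place of $\delta$ proves the lemma. ∎

### B.3. Proof of Proposition 2

The function $\chi$ is $1/\ell$-Lipschitz, takes values in $[0,1]$, and is constant within distance $\ell$ of each of $A_1$ and $A_2$. Hence
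$$|\chi(X_{k+1})-\chi(X_k)|\le\ell^{-1}|D_k|\mathbf 1_{A_0}(X_{k+1})+\ell^{-4}|D_k|^4.$$
We sum over $k<n$ and take expectations. Lemma 1 bounds the contribution of the last term by $C\tau E_0$. For the other term, we apply either Hölder's inequality with Lemma 1, or the Cauchy-Schwarz inequality with $\sum_{k<n}\mathbb E|D_k|^2\le16n\tau E_0$. For the JKO scheme, $D_k=G_k$ and this last sum is at most $4\tau E_0$. ∎

### B.4. Proof of Theorem 1(1) and Theorem 2(1)

Let $\varphi=\int\chi\,d\rho^*-\chi$ and $\nu=\int\varphi^2d\rho^*$. Then
$$\nu\ge\rho^*(A_1)\rho^*(A_2)\ge\varepsilon^d\rho^*(A_1)/C.$$
For $0<\sigma\le1/10$, take $\rho_0=(1+\sigma\varphi)\rho^*$. For $|t|\le1/10$, both $(1+t)\log(1+t)-t$ and $e^t-1-t$ lie between $0.48t^2$ and $0.52t^2$. Hence
$$0.48\,\sigma^2\nu\le E_0\le0.52\,\sigma^2\nu.$$

If $E(\rho)\le E_0/2$, then (3) with $\psi=\sigma\varphi$ gives $\int\varphi\,d\rho\le0.78\,\sigma\nu$. On the other hand, $\int\varphi\,d\rho_0=\sigma\nu$. By Markov's inequality,
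$$\mathbb P(N\le n)\le5J_n/(\sigma\nu).$$

By (3), $\mathbb E\rho_k(A_1)\le E_0+2\rho^*(A_1)\le C\varepsilon^{-d}\nu$. With $q=\varepsilon^{-d}\kappa^{-1+\delta/2}$, Lemma 2 and (8) give
$$S_n\le C\nu\,(nq+\varepsilon^2\sigma^2/\tau).$$
Proposition 2 now yields
$$\mathbb P(N\le n)\le C\big[(nq)^{3/4}\tau^{1/4}\sigma^{-1/2}+\varepsilon^{3/2}\tau^{-1/2}\sigma+\tau\sigma\big],\tag{14}$$
$$\mathbb P(N\le n)\le C\big[n\sqrt{q\tau}+\varepsilon\sigma\sqrt n+\tau\sigma\big].\tag{15}$$
Theorem 1(1) follows from (14) with $\sigma=\sqrt\tau$.

For a double well, $\nu\ge\varepsilon^{2d}/C$. By continuity, every value $E_0\le\varepsilon^{3d}$ is attained by some $\sigma\le1/10$, and $E_0\le\sigma^2\le C\varepsilon^{-2d}E_0$.

- If $E_0\ge\kappa^{-3/2}$, the right side of (14) tends to zero for $n\le2\kappa^{1-\delta}E_0^{1/3}$.
- If $E_0<\kappa^{-3/2}$, the right side of (15) tends to zero for $n\le2\kappa^{1/2-\delta}$.

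For the JKO scheme, Proposition 2 gives $\mathbb P(N\le n)\le C(\sqrt{nq\tau}+\varepsilon\sigma+\tau\sigma)$, which tends to zero for $n\le\kappa^{1-\delta}$. ∎

### B.5. Proof of Theorem 1(2)

Lemma 2 and (8) give $S_n\le\kappa^{-\delta/2}+C\varepsilon E_0$. By Proposition 2 and Young's inequality,
$$J_n\le C(S_n+\tau E_0)\le C\varepsilon(1+E_0).$$
The functions $\mathbf 1_W$ and $1-\chi$ differ only on $W\setminus A_1$, where $f\ge\Delta/2$. Applying (3) with $\psi=\frac\Delta{4\varepsilon}\mathbf 1_{W\setminus A_1}$ gives $\rho(W\setminus A_1)\le C\varepsilon(1+E(\rho))$. We use this for $\rho_0$ and $\rho_n$ to conclude. ∎

## Appendix C. Proofs of the upper bounds

### C.1. Functional inequalities and proof of Theorem 1(3)

Let $u=\sqrt{\rho/\rho^*}$ and $I=I(\rho)<\infty$. We first record two standard estimates.

Apply the log-Sobolev inequality of Lebesgue measure on $\Omega$ to $v\sqrt{\rho^*}$. Since $|\log\rho^*|+|\nabla\log\rho^*|\le C/\varepsilon$, we obtain
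$$\operatorname{Ent}_{\rho^*}(v^2)\le C\varepsilon^{-2}\int(|\nabla v|^2+v^2)\,d\rho^*.$$
For $v=u-\int u\,d\rho^*$, the lemma of Rothaus [1985] states that $\operatorname{Ent}(u^2)\le\operatorname{Ent}(v^2)+2\operatorname{Var}u$. Hence
$$E(\rho)\le K(I+\operatorname{Var}_{\rho^*}u).\tag{16}$$

Next, let $y\in\Omega$, and let $A\subset\Omega$ be compact with $H(x,y)-f(x)\le b$ on $A$. The path argument of [Holley et al., 1989] gives
$$\min_{c\ge0}\int_A(u-c)^2d\rho^*\le Ke^{b/\varepsilon}I.\tag{17}$$
To see this, fix $r>0$ and cover $A$ by finitely many balls $B(z,r)$ with $z\in A$. Join each of them to $B(y,r)$ by a finite chain of balls of radius $r$, overlapping inside $\Omega$, on which $f\le f(z)+b+Cr$. Apply the Lebesgue Poincaré inequality on the part of each chain inside $\Omega$, with $c$ the mean of $u$ on $B(y,r)\cap\Omega$. This bounds the left side of (17) by $C_re^{(b+Cr)/\varepsilon}I$. Since $r$ is arbitrary, (17) follows.

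Taking $A=\Omega$ and $y=x_2$, we get $E(\rho)\le K\kappa I$. Thus $I(\rho_k)\ge E_0/(2K\kappa)$ for $1\le k<N$, and (8) proves Theorem 1(3). ∎

### C.2. Proof of Lemma 3

**The function $\phi$.** Let $O_i$ be the component of $\{f<\Delta\}$ containing $x_i$. Fix a smooth $\zeta$ with values in $[0,1]$, equal to $1$ below $\Delta/4$ and to $0$ above $\Delta/2$. Set
$$\chi_i=\zeta(f)\mathbf 1_{O_i},\qquad z_i=\int\chi_i\,d\rho^*\ge\varepsilon^d/C,\qquad \phi=\chi_1/z_1-\chi_2/z_2.$$
Then $\phi$ has the stated regularity and $\int\phi\,d\rho^*=0$. Put $u_i=(z_i^{-1}\int\chi_i\,d\rho)^{1/2}\le K$, so that $a=u_1^2-u_2^2$.

The compact sets $\Omega_i=\{x:H(x,x_i)=f(x)\}$ cover $\Omega$, and $O_i\subset\Omega_i$. Apply (17) to $\Omega_i$ with $b=0$. By the triangle inequality in $L^2(\chi_i\rho^*/z_i)$, the optimal constant $c$ satisfies $|c-u_i|^2\le KI$. Therefore
$$\int_{\Omega_i}(u-u_i)^2d\rho^*\le KI,\qquad 1\le KI+2(u_1^2+u_2^2).\tag{18}$$
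In particular, $\operatorname{Var}u\le KI+2(u_1-u_2)^2$.

If $KI\le1/2$ in (18), then $u_1+u_2\ge1/2$ and $|u_1-u_2|\le2|a|$. Otherwise, $\operatorname{Var}u\le1\le2KI$. In both cases, (16) gives the first inequality in (9).

**The field $w$.** Take a small $r>0$ such that $\Delta+r$ is a regular value of $f$. Let $O$ be the component of $\{f<\Delta+r\}$ containing $O_1$ and $O_2$. It is a smooth domain in the interior of $\Omega$.

Bogovskii's theorem [Galdi, 2011, Theorem III.3.3] provides, for each $g\in C_c^\infty(O)$ with mean zero, a field $j\in C_c^\infty(O;\mathbb R^d)$ with
$$\nabla\cdot j=g,\qquad \|j\|_{W^{2,d+1}}\le C_r\|g\|_{W^{1,d+1}}.$$
We take $g=\phi\rho^*$ and $w=pj/\rho^*$, so that $\mathcal Aw=p\phi$. Let $r$ tend to zero with $\varepsilon$ so slowly that all constants depending on $r$ are $\kappa^{o(1)}$. Then $\rho^*\ge p/K$ on $O$, and $\|j\|_{C^1}+\|w\|_{C^1}\le K$.

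The Poincaré inequality on $O$, together with (18) on a fixed ball in $O_i$, gives
$$\int_O(u-u_i)^2dx\le KI/p,\qquad i=1,2.\tag{19}$$
Hence
$$\mu^2=p^2\int_O\frac{|j|^2u^2}{\rho^*}\,dx\le Kp\int_Ou^2dx\le K(p+I).$$

For the last inequality in (9), let $\Gamma=O\cap\{f\ge\Delta-r\}$, where $\rho^*\le Kp$. Choose $\psi\in C_c^\infty(O_1)$ equal to one on $O_1\cap\{f\le\Delta-r\}$. Then $-\int j\cdot\nabla\psi\,dx=1$, so $\int_\Gamma|j|^2dx\ge1/K$. By (19),
$$u_i^2\le K\int_\Gamma|j|^2u_i^2\,dx\le K\int_\Gamma|j|^2u^2dx+KI/p\le K(\mu^2+I)/p.$$
Substituting this into the second inequality of (18) gives $p\le K(\mu^2+I)$. ∎

### C.3. A long interval with a constant driving direction

We now prove parts 2 and 3 of Theorem 2. If $E_0>\kappa^{-\delta}$, both follow from Theorem 1(3) and Markov's inequality. So assume $E_0\le\kappa^{-\delta}$. Let $n$ be the integer part of the claimed bound, so that $\kappa^{1/2}\le n\le2\kappa^2$. Write
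$$I_k=I(\rho_k),\qquad \mu_k=\|w(X_k)\|,\qquad r_k=\|G_k\|+\|M_{k+1}-M_k\|.$$

By Proposition 1, the supermartingale maximal inequality, Markov's inequality and a union bound, the following event has probability $1-O(\varepsilon)$:
$$\sup_k\mathcal H_k\le E_0/\varepsilon,\qquad \sum_k(\|G_k\|^2+\Lambda_k)\le4\tau E_0/\varepsilon,\qquad \max_{k\le n}\theta_k\le\varepsilon^{-2}.$$
On this event, for $k\le n$,
$$\begin{gathered}E(\rho_k)+\|M_k\|^2+\|D_k\|^2\le KE_0,\qquad \|D_k\|\le K\|M_k\|+\|G_k\|,\\ \sum_{i\ge0}(r_i^2+\Lambda_i+I_{i+1})\le KE_0.\end{gathered}\tag{20}$$

Suppose that $N>n$ on this event. By (9) and (20), $|a_k|\ge\sqrt{E_0}/K$ for all but at most $K$ indices in $[1,n]$. Moreover, Taylor's formula, Lemma 3 and (3) give
$$|a_{k+1}-a_k|\le K\rho_k(f\ge\Delta/4)^{1/2}\|D_k\|+K\|D_k\|^2\le K\sqrt{E_0}\,\big(\sqrt{E_0}+\kappa^{-1/8}\big).$$
The last factor is exponentially small. So $a_k$ cannot change sign between two consecutive nonexceptional indices.

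After changing the signs of $w$ and $\phi$ if necessary, we find $k_0\ge1$ and $m\ge n/K$ such that
$$a_k\ge\sqrt{E_0}/K\qquad\text{for }k_0\le k\le k_0+m\le n.\tag{21}$$
All sums below run over this interval. By (1),
$$\langle\widetilde M_{k+1},w(X_{k+1})\rangle=\langle M_k,w(X_{k+1})\rangle+\tfrac12\tau p\,a_{k+1}.\tag{22}$$
For each of the two rules, we derive an upper bound on $m$ that contradicts the choice of $n$.

### C.4. Proof of Theorem 2(3)

Let $\gamma=E_0^{1/4}+\sqrt p\le1$ and $P_k=\langle M_k,w(X_k)\rangle$. Equation (22) becomes
$$\tfrac12\tau p\,a_{k+1}=(1+\gamma)P_{k+1}-P_k-\langle M_k,w(X_{k+1})-w(X_k)\rangle.\tag{23}$$
Since $\Lambda_k\ge2\gamma\|M_{k+1}\|^2$, we have $\sum\|M_k\|^2\le KE_0/\gamma$. By (20), the last terms in (23) sum in absolute value to at most $KE_0/\gamma$.

By (9), $|P_k|\le K\|M_k\|(p+I_k)^{1/2}$. Hence
$$|P_k|\le K\big(\sqrt{pE_0}+E_0\big),\qquad \gamma\sum|P_k|\le K\big(\sqrt{\gamma mpE_0}+E_0\big).$$
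We sum (23), use (21) and divide by $\sqrt{E_0}$:
$$mp\le K\big(\sqrt p+\sqrt{\gamma mp}+\sqrt{E_0}/\gamma\big).$$
Since $\sqrt p\le\gamma$ and $\sqrt{E_0}\le\gamma^2$, this implies $mp\le K\gamma$. Thus $n\le K(\kappa E_0^{1/4}+\kappa^{1/2})$, a contradiction. ∎

### C.5. Proof of Theorem 2(2)

We use the rule (10), and put $v_k=\|M_k\|$. Call step $k$ *regular* if $I_k,I_{k+1}\le p/(2K_0)$, where $K_0$ is the constant in (9).

By (20), there are at most $KE_0/p$ irregular steps. Since $|v_{k+1}-v_k|\le r_k$, the Cauchy-Schwarz inequality shows that they change $v_k$ by at most $KE_0/\sqrt p$ in total.

At a regular step, (9) places $\mu_k$ and $\mu_{k+1}$ between $\sqrt p/K$ and $K\sqrt p$. Set $e_k=w(X_k)/\mu_k$ and $t_k=\|e_{k+1}-e_k\|\le2$. Then $M_k=v_ke_k$, and (21) and (22) give
$$v_{k+1}\ge\langle\widetilde M_{k+1},e_{k+1}\rangle\ge v_k-\tfrac12v_kt_k^2+\sqrt{pE_0}/K.\tag{24}$$

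It remains to bound the loss $v_kt_k^2$. The identity
$$v_k(e_{k+1}-e_k)=(v_k-v_{k+1})e_{k+1}+M_{k+1}-M_k$$
gives $v_kt_k\le2r_k$. The Lipschitz bound on $w$ and (20) give $t_k\le K(v_k+r_k)/\sqrt p$. Multiplying the latter inequality by $t_k$, we get $t_k^2\le Kr_k/\sqrt p$. Therefore $v_kt_k^2\le Kp^{-1/4}r_k^{3/2}$, and Hölder's inequality yields
$$\sum_{k\text{ regular}}v_kt_k^2\le Kp^{-1/4}m^{1/4}E_0^{3/4}.$$

We sum the increments of $v_k$, use (24) and $v_k\le K\sqrt{E_0}$, and divide by $\sqrt{pE_0}$:
$$m\le K\big(p^{-1/2}+\sqrt{E_0}/p+p^{-3/4}E_0^{1/4}m^{1/4}\big).$$
Hence $m\le K(p^{-1/2}+E_0^{1/3}/p)$. Thus $n\le K(\kappa E_0^{1/3}+\kappa^{1/2})$, a contradiction. ∎

## Appendix D. Proof of Theorem 3

Use the continuous variable $k=t/\sqrt\tau\in[0,n]$, where $n=T/\sqrt\tau$. Set $M=\sqrt\tau V$, $G=-\tau F$ and $\gamma=\sqrt\tau\alpha$. Then $X'=M+G$ and $M'=-\gamma M+G$. With $B=\tau E_0$, inequality (12) gives $E(\rho_t)\le E_0$ and
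$$\mathbb E|M|^2\le2B,\qquad \int_0^n\mathbb E\big(\gamma|M|^2+|G|^2\big)dk\le B,\qquad \int_0^nI\,dk\le E_0/\tau.$$

As in Appendix B.1, put $s=|\Pi M|$ and $g=s^2\Pi M$, so that $|g'|\le3s^2|M'|$. Let $Q=\int_0^n\mathbb E[s^3|M|]\,dk$. Integrating $(g\cdot X)'$ gives
$$Q\le R^2\,\mathbb E|M_n|^2+3R^2\int_0^n\gamma\,\mathbb E|M|^2dk+4R\int_0^n\mathbb E[s^2|G|]\,dk\le5R^2B+4R\sqrt{QB}.$$
Hence $Q\le CB$.

Next, $|M|\le s+s^3|M|/R^3$ and $|(\chi(X))'|\le\ell^{-1}\mathbf 1_{A_0}(X)(|M|+|G|)$. With $S=\int_0^n\mathbb P(X\in A_0)\,dk$, Hölder's inequality gives
$$\int_0^n\mathbb E|(\chi(X))'|\,dk\le C\big(S^{3/4}B^{1/4}+B+\sqrt{SB}\big)\le C\big(S^{3/4}B^{1/4}+B\big).$$

This is the first bound of Proposition 2, and Lemma 2 bounds $S$ exactly as it bounds $S_n$ in Appendix B.4. If $E(\rho_T)\le E_0/2$, the right side of (14) with $\sigma=\sqrt\tau$ must therefore be at least one. For $n\le\kappa^{1-\delta}$ it is $O(\varepsilon^{3/2})$, a contradiction. ∎
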